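\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lik}{\mathscr{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\Rem}{\operatorname{Rem}}

\title{Asymptotic theory for the calibration of Bayesian Peaks-Over-Threshold forecasts: beyond the plug-in range}
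\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast of an extreme event is calibrated if the level announced to have exceedance probability $p$ is exceeded with probability $p(1+o(1))$. We determine how far into the tail this holds for the posterior predictive distribution of the Peaks-Over-Threshold method. We use the $k$ largest of $n$ observations, an extreme value index $\gamma>-1/2$, and a prior $\pi(\gamma)/\sigma$ that is positive and continuous at the true index and satisfies a mild integrability condition. Put $L=\log(k/(np))$. For generalised Pareto excesses and all $L=o(k)$, we give an explicit asymptotic formula for the ratio of the true to the announced probability, locally uniformly in $\gamma$. It does not depend on the prior. If $\gamma\neq0$ the ratio tends to one in this whole range, whereas for plug-in forecasts it diverges much earlier. If $\gamma=0$ the forecast is calibrated exactly when $L=o(k^{1/3})$, and the ratio tends to $4/3$ when $k^{1/3}\ll L\ll k$. The worst limiting ratio is $2$, attained along indices tending to zero. The range $L=o(k)$ cannot be extended to $L\asymp k$. The formula carries over to distributions whose excess densities are uniformly close in ratio to generalised Pareto densities, under a bias condition, and to conditional forecasts in a density version of the proportional tail model.
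\end{abstract}

\section{Introduction}

\subsection{Statistical model and its challenges}

Let $Y_1,\dots,Y_n$ be independent observations from a distribution $F_0$. In the Peaks-Over-Threshold (POT) method a generalised Pareto (GP) distribution, with shape $\gamma$ and scale $\sigma$, is fitted to the $k$ excesses over the order statistic $Y_{n-k,n}$ \citep{balkema,pickands}. The fit is then used to announce a level $\widehat Q_n(p)$ that a future observation $Y^\star$ should exceed with a very small probability $p$. The user of such a forecast needs to know whether
\begin{equation}\label{eq:goal}
\PP\{Y^\star>\widehat Q_n(p)\}/p\longrightarrow1,
\end{equation}
where the probability is taken over both the sample and $Y^\star$. We call \eqref{eq:goal} \emph{calibration}.

Estimation theory reaches only a short way towards this question. Put $L=\log(k/(np))$. An error of order $k^{-1/2}$ in the shape leaves the fitted tail probability asymptotically unchanged only if
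\begin{equation}\label{eq:classical}
L=o(k^{1/2})\ \ (\gamma>0),\qquad L=o(k^{1/4})\ \ (\gamma=0),\qquad e^{|\gamma|L}=o(k^{1/2})\ \ (\gamma<0);
\end{equation}
see \citet[Section 4.4]{dehaan}. Beyond \eqref{eq:classical}, plug-in forecasts understate the risk by an unbounded factor (Proposition \ref{prop:plugin}). The usual argument for the posterior predictive distribution is that it takes parameter uncertainty into account. That argument matters most beyond \eqref{eq:classical}, where it is also hardest to check. There the probability in \eqref{eq:goal} is carried by rare samples whose tail looks too light, and limit theorems in probability say nothing about such samples. Moreover, the GP support depends on the parameter, and for $\gamma$ close to $-1/2$ the score has barely two moments.

\subsection{Objectives and contributions}

\citet{dpr} established the asymptotic theory of the POT posterior for $\gamma>-1/2$, with and without covariates. They proposed quantiles of the posterior predictive distribution as forecasts and proved that this distribution is Wasserstein consistent. That mode of convergence does not control the relative error of small probabilities. \citet{padoan} obtain Hellinger rates for frequentist and Bayesian predictive densities and study relative errors in probability. Their tail equivalence result for an estimated GP tail (Proposition 3.8 there) assumes \eqref{eq:classical}.

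We evaluate the left-hand side of \eqref{eq:goal} for the ordinary posterior predictive quantile, for $\gamma>-1/2$ and priors $\pi(\gamma)/\sigma$ as in Condition \ref{cond:prior}. Theorem \ref{thm:main} treats GP excesses. It shows that for all $L=o(k)$ the ratio equals an explicit factor $\Phi_k(\gamma,L)\in[1,2)$ up to $o(1)$, locally uniformly in $\gamma$. Three conclusions follow.
\begin{enumerate}
\item[(i)] For fixed $\gamma\ne0$ the forecast is calibrated for all $L=o(k)$. For short tails this replaces a range $L=O(\log k)$ by one that is almost linear in $k$.
\item[(ii)] For $\gamma=0$ there is a transition at $L\asymp k^{1/3}$, across which the ratio rises from $1$ to $4/3$. No prior in our class removes it.
\item[(iii)] Uniformly over compact sets of indices, the risk is asymptotically understated by a factor of at most $2$. This constant is attained near $\gamma=0$.
\end{enumerate}
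Still for GP excesses, we show that calibration fails when $L\asymp k$ for proper priors that are positive and continuous on $(0,\infty)$. We also show that no forecast with a locally uniform risk guarantee can be smaller than the Bayesian one, up to a change of $O(\log k)$ in $L$. Theorems \ref{thm:pot} and \ref{thm:cond} extend the formula to misspecified tails and to covariates. They need a second-order condition on densities and a bias condition stronger than the usual one; see Remark \ref{rem:scope}.

Several earlier works are close in aim. Right Haar priors give exact predictive matching in group models \citep{severini}. This covers exponential and strict Pareto tails, a case developed for extremes by \citet{johnston}, but not the GP family with unknown shape. For regular models and fixed levels, the coverage of Bayesian predictive quantiles was expanded by \citet{datta}; see also \citet{sweeting}. \citet{smith99} compared Bayesian and plug-in prediction of rare events by second-order expansions. \citet{hall} showed, for regularly varying tails, that prediction intervals can stay accurate exponentially far into the future. \citet{mcrobie} and \citet{jewson} construct approximately matching predictors, and \citet{pasche} construct conservative ones from confidence limits. To our knowledge, neither (i) nor the phenomena (ii) and (iii) have been established before.

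The proof starts from the fact that a Bayesian forecast is exactly calibrated on average over the prior. Deducing frequentist statements from such averages is an old idea \citep[e.g.][]{bickel}. Here it identifies the ratio in \eqref{eq:goal} with the Jacobian of a transport of the prior. We compute that Jacobian along typical samples, so that no moderate deviation expansion of the likelihood is needed.

\subsection{Workflow}

Section \ref{sec:pot} introduces the forecast, states the main theorem, extends it to misspecified tails and examines its sharpness. Section \ref{sec:reg} treats covariates. All proofs are in the supplement that follows.

\section{The Peaks-Over-Threshold approach}\label{sec:pot}

\subsection{Background}

Let $\theta=(\gamma,\sigma)\in\Theta=(-1/2,\infty)\times(0,\infty)$. The GP cumulative hazard and density are
\[
\Lambda_\theta(y)=\int_0^y\frac{\dd z}{\sigma+\gamma z},\qquad h_\theta(y)=\frac{e^{-\Lambda_\theta(y)}}{\sigma+\gamma y},\qquad y\ge0,
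\]
with $\Lambda_\theta(y)=\infty$ and $h_\theta(y)=0$ if $\sigma+\gamma y\le0$. As a function of $\theta$, $\Lambda_\theta(y)$ is convex and nonincreasing in each coordinate. If $g_\gamma(t)=\int_0^te^{\gamma s}\dd s$ and $E$ is standard exponential, then $\sigma g_\gamma(E)$ has density $h_\theta$. For positive excesses $Z_1,\dots,Z_k$ the likelihood is $\lik(\theta)=\prod_ih_\theta(Z_i)$.

\begin{cond}\label{cond:prior}
The prior has density $\pi(\gamma)/\sigma$ on $\Theta$, where $\int\pi(\gamma)(1+\gamma^2)^{-1}\dd\gamma<\infty$ and $\pi$ is positive and continuous at every true value of $\gamma$ under consideration.
\end{cond}

\begin{example}[Priors]
The uniform, maximal data information and Jeffreys priors considered by \citet{dpr} satisfy Condition \ref{cond:prior} at all $\gamma>-1/2$. So does $\pi(\gamma)/\sigma$ for any positive continuous probability density $\pi$.
\end{example}

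Since $h_\theta$ is a decreasing density and is at most $1/(\gamma z)$ when $\gamma>0$,
\begin{equation}\label{eq:hbound}
h_\theta(z)\le\frac1{z\max(1,\gamma)},\qquad \int_0^\infty h_\theta(z)\frac{\dd\sigma}\sigma=\frac1z.
\end{equation}
The posterior $\Pi_k$ is therefore proper for $k\ge3$. The predictive survival function and its quantiles are defined by
\[
S_k(y)=\int e^{-\Lambda_\theta(y)}\,\Pi_k(\mathrm d\theta),\qquad S_k(Q_k(q))=q\quad(0<q<1),
\]
and $Q_k(q)=0$ for $q\ge1$. With $Z_i=Y_{n-i+1,n}-Y_{n-k,n}$, the POT forecast is
\[
\widehat Q_n(p)=Y_{n-k,n}+Q_k(np/k).
\]

Our results are expressed through the functions
\[
x_\gamma(t)=\int_0^te^{-\gamma s}\dd s,\qquad w_\gamma(t)=\int_0^tx_\gamma(s)\dd s,\qquad b_\gamma(t)=2\int_0^tx_\gamma(s)^2\dd s.
\]
In this notation \eqref{eq:classical} reads $w_\gamma(L)=o(\sqrt k)$. For $L>0$ the \emph{calibration factor} is
\begin{equation}\label{eq:Phi}
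\Phi_k(\gamma,L)=J_k(\gamma,t):=\frac{k+b_\gamma(t)}{k+w_\gamma(t)x_\gamma(t)},\qquad\text{where $t>0$ solves}\quad t+\frac{w_\gamma(t)^2}{2k}=L.
\end{equation}

\subsection{Asymptotic theory of the predictive quantiles}

First let $Z_1,\dots,Z_k,Z^\star$ be independent with density $h_\theta$. By scale equivariance, the ratio
\[
R_k(\gamma,q)=q^{-1}\,\PP_\theta\{Z^\star>Q_k(q)\}
\]
does not depend on $\sigma$.

\begin{theorem}\label{thm:main}
Let $\Gamma\subset(-1/2,\infty)$ be compact, let Condition \ref{cond:prior} hold at every $\gamma\in\Gamma$, and let $1\le L_k=o(k)$. Then, as $k\to\infty$,
\[
\sup_{\gamma\in\Gamma}\ \sup_{e^{-L_k}\le q\le1/2}\big|R_k(\gamma,q)-\Phi_k(\gamma,\log(1/q))\big|\longrightarrow0.
\]
\end{theorem}

\begin{proposition}\label{prop:Phi}
We always have $1\le\Phi_k<2$. Let $L=o(k)$ as $k\to\infty$.
\begin{itemize}
\item (Heavy and short tails) For fixed $\gamma\ne0$, $\Phi_k(\gamma,L)\to1$.
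\item (Exponential tails) If $L/k^{1/3}\to c\in[0,\infty)$, then
\[
\Phi_k(0,L)\to\frac{6+4s^3}{6+3s^3},\qquad\text{where $s\ge0$ solves } s+\frac{s^4}8=c.
\]
If $L/k^{1/3}\to\infty$, then $\Phi_k(0,L)\to4/3$.
\item (Worst case) If $L/k^{1/3}\to\infty$ and $(kL)^{-1/4}\ll\gamma_k\ll(L/k)^{1/2}$, then $\Phi_k(\gamma_k,L)\to2$.
\end{itemize}
\end{proposition}

In particular, $Q_k(q/2)$ is exceeded with probability at most $q(1+o(1))$, uniformly in the range of Theorem \ref{thm:main}. If $0$ is interior to $\Gamma$ and $L_k\gg k^{1/3}$, no divisor smaller than $2$ has this property.

\begin{rem}
The following informal picture explains \eqref{eq:Phi} near $\gamma=0$. An exceedance typically combines a future value with cumulative hazard $t$ and a sample that underestimates $\gamma$ by $w_\gamma(t)/k$. On the logarithmic scale these cost $t$ and $w_\gamma(t)^2/(2k)$, and the costs add up to $L$. Then $\Phi_k$ is the derivative of $\gamma\mapsto\gamma-w_\gamma(t)/k$ at fixed $L$. The underestimation is of order $\sqrt{L/k}$ for negative $\gamma$ and $L/k$ for positive $\gamma$. Its rapid change near zero causes the loss of calibration.
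\end{rem}

\subsection{Misspecified tails}

Now let $F_0$ be continuous, with upper endpoint $y^*$, tail $\bar F_0=1-F_0$ and a density $f_0$ near $y^*$.

\begin{cond}\label{cond:tail}
There are $\gamma_0>-1/2$, a positive function $s(\cdot)$ and a nonincreasing function $A$ with $A(t)\to0$ as $t\to\infty$, such that for all $u$ close to $y^*$ and almost all $z>0$,
\[
e^{-A(1/\bar F_0(u))}\,h_{(\gamma_0,s(u))}(z)\le\frac{f_0(u+z)}{\bar F_0(u)}\le e^{A(1/\bar F_0(u))}\,h_{(\gamma_0,s(u))}(z).
\]
\end{cond}

\begin{theorem}\label{thm:pot}
Assume Conditions \ref{cond:prior} and \ref{cond:tail}. Let $k\to\infty$, $k=o(n)$, $1\le L_n=o(k)$ and
\begin{equation}\label{eq:bias}
\sqrt{kL_n}\,A(n/(2k))\to0.
\end{equation}
Then, uniformly over all $p$ with $\log2\le\log(k/(np))\le L_n$,
\[
\frac{\PP\{Y^\star>\widehat Q_n(p)\}}p=\Phi_k\Big(\gamma_0,\log\frac k{np}\Big)+o(1).
\]
In this range \eqref{eq:goal} always holds if $\gamma_0\ne0$. If $\gamma_0=0$, it holds if and only if $\log(k/(np))=o(k^{1/3})$.
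\end{theorem}

\begin{example}[Polynomial second-order rate]
Suppose that $U(t)=F_0^{\leftarrow}(1-1/t)$ satisfies $U'(t)=Kt^{\gamma_0-1}(1+O(t^\rho))$ with $K>0$ and $\rho<0$. This is a $\delta$-neighbourhood of a GP distribution in the sense of \citet{falk}. For $u=U(t)$ and $z=U(tv)-u$ with $v\ge1$, the excess density is
\[
\{tv^2U'(tv)\}^{-1}=(Kt^{\gamma_0})^{-1}v^{-1-\gamma_0}(1+O(t^\rho)).
\]
Take $s(u)=Kt^{\gamma_0}$ if $\gamma_0\ge0$, and $s(u)=|\gamma_0|(y^*-u)$ otherwise. Integrating $U'$ gives $1+\gamma_0z/s(u)=v^{\gamma_0}(1+O(t^\rho))$ if $\gamma_0\ne0$, and $z/s(u)=\log v+O(t^\rho)$ if $\gamma_0=0$, uniformly in $v$. So Condition \ref{cond:tail} holds with $A(t)=O(t^\rho)$.

With $k\asymp n^{|\rho|/(1+|\rho|)}$, \eqref{eq:bias} holds for every $L_n=o(k)$. For $\gamma_0\ne0$ the forecast is then calibrated whenever $p\le k/(2n)$ and $\log(1/p)=o(n^{|\rho|/(1+|\rho|)})$. By comparison, \eqref{eq:classical} and the usual requirement $\sqrt k(n/k)^\rho=O(1)$ allow $\log(1/p)=o(n^{|\rho|/(1+2|\rho|)})$ for $\gamma_0>0$, and only $\log(1/p)=O(\log n)$ for $\gamma_0<0$.
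\end{example}

\begin{rem}\label{rem:scope}
Condition \ref{cond:tail} is stronger than the second-order condition of \citet{dpr}. It excludes, for example, the normal distribution. Condition \eqref{eq:bias} strengthens the usual condition for a vanishing bias by the factor $\sqrt{L_n}$, and data-dependent priors on the scale are not covered. Calibration is an average over samples: it does not say that $\bar F_0(\widehat Q_n(p))/p$ is close to one for the sample at hand.
\end{rem}

\subsection{Sharpness}

In this subsection the excesses are again exactly GP. We write $\theta_0=(\gamma_0,1)\in\Theta$ and $q=e^{-L}$, where $L$ depends on $k$. The first result confirms that averaging over the posterior is essential.

\begin{proposition}\label{prop:plugin}
Suppose that $\sqrt k\{(\widehat\gamma,\widehat\sigma)-\theta_0\}$ has a nondegenerate normal limit and that $w_{\gamma_0}(L)/\sqrt k\to\infty$. Then $q^{-1}\PP_{\theta_0}\{Z^\star>\widehat\sigma g_{\widehat\gamma}(L)\}\to\infty$.
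\end{proposition}

A forecast could be calibrated while being needlessly large on most samples. The next result limits how much any competitor can gain.

\begin{proposition}\label{prop:minimal}
Assume Condition \ref{cond:prior} at $\gamma_0$ and $L=o(k)$. Let $T=T(Z_1,\dots,Z_k)\ge0$ satisfy $\PP_\theta(Z^\star>T)=O(q)$ uniformly on a fixed neighbourhood of $\theta_0$. Then $\PP_{\theta_0}\{T\ge Q_k(k^3q)\}\to1$.
\end{proposition}

Finally, $o(k)$ cannot be replaced by $O(k)$ in Theorem \ref{thm:main}'s conclusion that $R_k(\gamma,q)\to1$ for $\gamma\ne0$.

\begin{proposition}\label{prop:range}
Let $\pi$ be a probability density on $(-1/2,\infty)$ that is positive and continuous on $(0,\infty)$, and let $L/k\to c\in(0,\infty)$. Then for every $\gamma_1>0$,
\[
\liminf_{k\to\infty}\int_{\gamma_1}^\infty\{R_k(\gamma,q)-1\}\pi(\gamma)\dd\gamma>0.
\]
Moreover, $R_k(\gamma,q)$ fails to converge to one on a set of positive prior measure.
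\end{proposition}

\section{Extreme regression}\label{sec:reg}

\subsection{Proportional tail model}

Let $(Y_i,\bX_i)$, $i\le n$, and $(Y^\star,\bX^\star)$ be independent copies of $(Y,\bX)$. Here $Y\sim F_0$, the covariate $\bX$ has law $\cP$ on $[0,1]^d$, and $Y$ has density $f_{\bx}$ given $\bX=\bx$. We use a density version of the proportional tail model of \citet{einmahl} and \citet{dpr}.

\begin{cond}\label{cond:prop}
There are a positive scedasis function $c_0$ and a nonincreasing function $A_1$ tending to zero such that, for all $y$ close to $y^*$ and all $\bx$,
\[
e^{-A_1(1/\bar F_0(y))}c_0(\bx)f_0(y)\le f_{\bx}(y)\le e^{A_1(1/\bar F_0(y))}c_0(\bx)f_0(y).
\]
\end{cond}

\citet{dpr} place a Dirichlet process prior, with finite base measure $\tau$, on the law of the covariates that accompany the $k$ peaks. Let $B_n$ be a deterministic ball centred at $\bx$. Let $N_n$ be the number of those $k$ covariates in $B_n$, and $\widehat p_n$ the fraction of all $n$ covariates in $B_n$. In their kernel method the posterior mean of the scedasis is
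\[
\bar c_n=\frac{\tau(B_n)+N_n}{\{\tau([0,1]^d)+k\}\,\widehat p_n},
\]
which we set to $1$ if $\widehat p_n=0$. The scedasis and $\theta$ are independent under the posterior. The posterior mean of the conditional tail is thus $(k/n)\bar c_nS_k(y-Y_{n-k,n})$, and the corresponding forecast is $\widehat Q_{n,\bx}(p)=\widehat Q_n(p/\bar c_n)$.

\subsection{Asymptotic theory of the conditional predictive quantiles}

\begin{theorem}\label{thm:cond}
Assume Conditions \ref{cond:prior}--\ref{cond:prop}, and let $c_0$ be continuous at $\bx$. Let $k\to\infty$ and $k=o(n)$. Suppose that the radius of $B_n$ tends to zero, $k\cP(B_n)/\log k\to\infty$ and $\liminf\tau(B_n)/\cP(B_n)>0$. If $L=\log(k/(np))\to\infty$, $L=o(k)$ and $\sqrt{kL}\,(A+A_1)(n/(2k))\to0$, then
\[
\frac{\PP\{Y^\star>\widehat Q_{n,\bx}(p)\mid\bX^\star=\bx\}}p=\Phi_k(\gamma_0,L)+o(1).
\]
\end{theorem}

The range is governed by the total number $k$ of peaks, even though only about $k\cP(B_n)$ of them occur near $\bx$.

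\appendix
\section{Supplement: proofs}

We write $\gamma^-=\max(-\gamma,0)$ and $e_1=(1,0)$. Gradients are taken with respect to $\theta$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:calc}
Let $\gamma\in\RR$ and $t>0$. We omit the arguments of $x,w,b,J_k$, and a prime denotes $\partial_t$.
\begin{enumerate}
\item[(a)] $x'=1-\gamma x$, \ $x=t-\gamma w$, \ $\gamma b+x^2=2w$, \ $w\le tx$, \ $wx\le b\le2wx$, \ $b-wx\le tw$.
\item[(b)] $\gamma^-\le x/w\le\gamma^-+2/t$. If $\gamma\ge0$ then $x^2\le2w$. If $\gamma\le0$ then $t\le x$ and $t^2\le2w$.
\item[(c)] $1\le J_k<2$ and $J_k-1\le\min\{t/x,(t^3/k)^{1/2}\}$. Also $|L\,\partial_L\Phi_k(\gamma,L)|$ is bounded by an absolute constant.
\item[(d)] Let $\gamma$ and $t$ depend on $k$, with $w=o(k)$. If $\gamma$ stays away from zero, then $J_k\to1$. In all cases, changing $\gamma$ by $O(k^{-1/2})$ multiplies $x$, $w$ and $b$ by $1+o(1)$.
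\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity is immediate. Integrating it, and its product with $2x$, gives the next two. As $x$ increases, $w\le tx$ and $b\le2wx$. The function $d=b-wx$ satisfies $d(0)=d'(0)=0$ and $d''=x'(x+\gamma w)=te^{-\gamma t}$. Since $w''=e^{-\gamma t}$, we get $0\le d\le tw$.

(b) For $\gamma\ge0$, concavity of $x$ gives $w\ge tx/2$, and (a) gives $x^2\le2w$. For $\gamma\le0$ we have $x=t+|\gamma|w$ and $w\ge t^2/2$.

(c) By (a), $1\le J_k<2$ and $J_k-1\le tw/(k+wx)$. The denominator is at least $wx$, and also at least $k+w^2/t\ge2w\sqrt{k/t}$. Each of $x,w,d$ is increasing and has the form $t^j\int_0^1P(s)e^{-\gamma ts}\dd s$ with $P\ge0$ and $j\le3$. Their logarithmic derivatives with respect to $\log t$ therefore lie in $[0,3+\gamma^-t]$. Hence $|tJ_k'|\le C(1+\gamma^-t)(J_k-1)$. This is bounded, because $t/x\le(1+|\gamma|t/2)^{-1}$ for $\gamma<0$. Finally $t+w^2/(2k)$ is convex and vanishes at zero, so $\mathrm d\log t/\mathrm d\log L\le1$ in \eqref{eq:Phi}.

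(d) If $\gamma\ge c>0$, then $b\le2w/c=o(k)$. If $\gamma\le-c$, then $t=O(\log k)$ and (c) applies. For $s\le t$, the quantity $|\partial_\gamma\log x_\gamma(s)|$ is at most $t$, and for $\gamma>0$ it is at most $\min(t,1/\gamma)\le2x_\gamma(t)$. By (b) it is always at most $3\sqrt{w_\gamma(t)}$. So $|\partial_\gamma w^{-1/2}|\le3/2$, and $w$ remains $o(k)$ when $\gamma$ moves by $O(k^{-1/2})$. Thus $\log x_\gamma(s)$ changes by $o(1)$, uniformly in $s\le t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Phi}]
In \eqref{eq:Phi} we have $w\le\sqrt{2kL}=o(k)$, so Lemma \ref{lem:calc}(c),(d) give the bounds and the first item. At $\gamma=0$ we have $x=t$, $w=t^2/2$ and $b=2t^3/3$, and substituting $t=sk^{1/3}$ gives the second item. In the third, $t=x+\gamma_kw\le\sqrt{2w}+\gamma_kw=o(L)$, so $w\sim\sqrt{2kL}$. Then $\gamma_kt\ge\gamma_k^2w\to\infty$. It follows that $x\sim1/\gamma_k$ and $b=(2w-x^2)/\gamma_k\sim2wx\gg k$.
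\end{proof}

\begin{lemma}\label{lem:gp}
Let $\theta\in\Theta$ and $t=\Lambda_\theta(z)<\infty$, and evaluate $x,x',w,b$ at $(\gamma,t)$. Then $x=z/(\sigma+\gamma z)$, $x'=\sigma/(\sigma+\gamma z)$ and
\[
\nabla\Lambda_\theta(z)=-\Big(w,\frac x\sigma\Big),\qquad
\nabla\frac z{\sigma+\gamma z}=-x\Big(x,\frac{x'}\sigma\Big),\qquad
\nabla^2\Lambda_\theta(z)=\begin{pmatrix}b&x^2/\sigma\\x^2/\sigma&(2x-\gamma x^2)/\sigma^2\end{pmatrix}.
\]
If $\sigma\ge1/2$, both partial derivatives of $\log h_\theta(z)$ are at least $-2$, and the eigenvalues of $-\nabla^2\log h_\theta(z)$ are at least $-4$.
\end{lemma}

\begin{proof}
The formulas follow by differentiating under the integral and taking the cumulative hazard as integration variable. They give $\sigma\partial_\sigma\log h_\theta=(1+\gamma)x-1\ge-1$ and $\partial_\gamma\log h_\theta=w-x$. The latter is at least $-2$ as long as $x\le2$. Afterwards it increases in $t$, since $(w-x)'=(1+\gamma)x-1$.

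For $\Delta\in\RR^2$ let $\zeta(s)=\Delta_1x_\gamma(s)+\Delta_2x'_\gamma(s)/\sigma$. Then $\zeta'=\Delta_1-\gamma\zeta$ and
\[
\Delta^\top\nabla^2\log h_\theta(z)\,\Delta=\zeta(t)^2-2\int_0^t\zeta(s)^2\dd s.
\]
The $t$-derivative of the right-hand side is $2\zeta\Delta_1-2(1+\gamma)\zeta^2$, which is nonpositive wherever $|\zeta|\ge2|\Delta_1|$. The right-hand side is therefore at most $\max\{\zeta(0)^2,4\Delta_1^2\}\le4|\Delta|^2$.
\end{proof}

Consequently, for every sample of size at most $k$, every $y\ge0$ and every $\sigma\ge1/2$,
\begin{equation}\label{eq:mono}
\lik(\theta+\Delta)e^{-\Lambda_{\theta+\Delta}(y)}\ge e^{-4}\lik(\theta)e^{-\Lambda_\theta(y)},\qquad\Delta\in[0,1/k]^2.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\theta_k\to\bar\theta=(\bar\gamma,1)$ and assume Condition \ref{cond:prior} at $\bar\gamma$. For each neighbourhood $U$ of $\bar\theta$ there is $c>0$ such that $\EE_{\theta_k}\Pi_k(U^\complement)\le e^{-ck}$ for large $k$. The same holds for the uniform prior on a compact neighbourhood of $\bar\theta$.
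\end{lemma}

\begin{proof}
We adapt the testing argument of \citet{schwartz}. The median and the upper quartile determine $\theta$ continuously, their ratio being $1+2^\gamma$. So for some $\epsilon\le1/8$, the Kolmogorov distance between the laws $h_\theta$ and $h_{\bar\theta}$ is at least $2\epsilon$ for all $\theta\notin U$. Let $\mathcal E$ be the event that the empirical distribution is within $\epsilon$ of the law $h_{\bar\theta}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\PP_{\theta_k}(\mathcal E^\complement)\le e^{-ck}$, and $\PP_\theta(\mathcal E)\le2e^{-2k\epsilon^2}$ for $\theta\notin U$.

On $\mathcal E$, at least six observations lie in the interquartile interval $K_0$ of $h_{\bar\theta}$. Thus also $\PP_\theta(\mathcal E)\le k^6\PP_\theta(Z_1\in K_0)^6$. Taking the geometric mean of the two bounds gives $\PP_\theta(\mathcal E)\le2k^3e^{-k\epsilon^2}\PP_\theta(Z_1\in K_0)^3$. The last factor is integrable under the prior by \eqref{eq:hbound}. By \eqref{eq:mono}, the normalising constant of the posterior is at least $ck^{-2}\lik(\theta_k)$. Hence
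\[
\EE_{\theta_k}[\Pi_k(U^\complement);\mathcal E]\le Ck^2\int_{U^\complement}\PP_\theta(\mathcal E)\frac{\pi(\gamma)}\sigma\dd\theta\le Ck^5e^{-k\epsilon^2}.
\]
The same argument applies to the uniform prior.
\end{proof}

\begin{lemma}\label{lem:radial}
Let $e^{-\psi}$ be a probability density on a convex subset of $\RR^2$. Suppose that the eigenvalues of $\nabla^2\psi$ are at least $c_0k$ and that $\psi$ has an interior minimum $\theta^*$. Put
\[
\Delta=\theta-\theta^*,\qquad B=\Delta\cdot\nabla\psi(\theta),\qquad\Omega=(1+\sqrt k|\Delta|)(1+B).
\]
Then $\int_{|\Delta|\ge r}\Omega e^{-\psi}\le Ce^{-ckr^2}$ for all $r\ge0$, where $C$ and $c$ depend only on $c_0$.
\end{lemma}

\begin{proof}
Along a ray from $\theta^*$, $\psi$ is increasing in the distance $s$ (infinite outside the domain), and $B=s\psi'(s)$. Also $\psi(T)\ge\psi(T/2)+3c_0kT^2/8$. So
\[
\int_T^{2T}(1+s\psi')e^{-\psi}s\dd s\le6T^2e^{-\psi(T)}\le64e^{-3c_0kT^2/8}\int_{T/4}^{T/2}e^{-\psi}s\dd s.
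\]
Multiply by $1+2\sqrt kT$, sum over $T=2^jr$ with $j\ge0$, and integrate over directions. The case $r=0$ follows by taking limits.
\end{proof}

\subsection{Regular samples}\label{sec:regular}

By compactness, it suffices to prove Theorem \ref{thm:main} along sequences $\gamma_k\to\bar\gamma\in\Gamma$ and $q=q_k$. We fix a small $\eta>0$ and show that the error is eventually $O(\sqrt\eta)$.

Until the end of Section \ref{sec:endproof}, constants in $C$, $c$, $O(\cdot)$ and $\lesssim$ depend on $\bar\gamma$ and $\pi$ but not on $\eta$. Statements hold for $k\ge k_0(\eta)$. The symbol $o(\cdot)$ refers to $k\to\infty$ with $\eta$ fixed, uniformly in the other variables. A quantity is \emph{negligible} if it is $O(\exp(-k^c))$.

Let $I$ be the Fisher information at $\bar\theta=(\bar\gamma,1)$. We use the standard facts that for $\gamma>-1/2$ the score has mean zero, the expected Hessian is minus the information, and
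\[
I^{-1}=(1+\bar\gamma)\begin{pmatrix}1+\bar\gamma&-1\\-1&2\end{pmatrix}
\]
\citep{smith87}. Choose $\beta\in(\bar\gamma^-,1/2)$ and $\kappa\in(1,1/(2\beta))$, taking $(\beta,\kappa)=(1/8,3)$ if $\bar\gamma>-1/10$. Put $m=\kappa\log k$ and $\varepsilon_k=k^{-1/2}\log k$. For a small $\delta=\delta(\eta)\le\eta$, define
\[
W=\bar\theta+[-\delta,\delta]^2,\qquad\Gamma_\delta=[\bar\gamma-\delta/4,\bar\gamma+\delta/4].
\]
We require $\bar\gamma-\delta>-\beta$, and $\delta<|\bar\gamma|/2$ if $\bar\gamma\ne0$. We also require $\pi$ to vary by a factor of at most $1+\eta$ on $[\bar\gamma-\delta,\bar\gamma+\delta]$. For $a\in\Gamma_\delta$ let
\[
\theta_a=(a,1),\qquad z_a=g_a(m),\qquad\cC_a=\{\theta\in W:\sigma+\gamma z_a\ge(1+az_a)/2\}.
\]
A finite family of positive numbers $E_i$ generates the samples $(g_a(E_i))_i$, with log-likelihoods
\[
\ell_a(\theta)=\sum_i\log h_\theta(g_a(E_i)).
\]
We call the family \emph{regular} if it has at most $k$ members, all at most $m$, and if for all $a\in\Gamma_\delta$:
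\begin{enumerate}
\item[(R1)] $\|\nabla^2\ell_a+kI\|\le\eta k$ and $|\partial_a\nabla\ell_a-kIe_1|\le\eta k$ on $\cC_a$;
\item[(R2)] $|\nabla\ell_a(\theta_a)|\le k\varepsilon_k$;
\item[(R3)] the eigenvalues of $-\nabla^2\ell_a$ are at least $ck$ on the convex set $W\cap\{\ell_a>-\infty\}$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
Let $E_1,\dots,E_k$ be independent standard exponential variables, and let $N$ be the number of them that exceed $m$. Then $\PP(N\ge1)\le k^{1-\kappa}$. If $\delta$ is small enough, there is a constant $N_0$ such that, with probability $1-O(k^{-2})$, $N\le N_0$ and the trimmed family $\{E_i:E_i\le m\}$ is regular.
\end{lemma}

\begin{proof}
The claims about $N$ follow from $\PP(N\ge j)\le k^{j(1-\kappa)}$. For $z=g_a(s)$ we have
\begin{equation}\label{eq:xi}
\frac{|(z,1)|}{1+az}\le(1+s)e^{\beta s},\qquad\frac{\partial_ag_a(s)}{1+az}=w_a(s)\le s^2e^{\beta s}.
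\end{equation}
Also $\partial_z\log h_\theta(z)=-(1+\gamma)/(\sigma+\gamma z)$. If $\theta\in\cC_a$ and $s\le m$, then $\sigma+\gamma z\ge(1+az)/2$. Hence $\|\nabla^2\log h_\theta(g_a(s))\|$, $|\partial_a\nabla\log h_\theta(g_a(s))|$ and the squared score at $\theta_a$ are all bounded by $G(s)=C(1+s)^4e^{2\beta s}$. At $\theta=\theta_a$ these bounds hold for all $s$. We have $\EE G(E_1)<\infty$ and $G(m)\le k^{1-c}$.

At $(a,\theta)=(\bar\gamma,\bar\theta)$ the two second derivatives have means $-I$ and $Ie_1$. The second mean is obtained by differentiating in $a$ the identity that the score has mean zero.

Fix a small constant $c_1$ and choose $K$ with $\EE[G(E_1);E_1>K]\le c_1\eta$. By Bernstein's inequality, $\sum_iG(E_i)1\{K<E_i\le m\}\le2c_1\eta k$ outside an event of negligible probability. For $s\le K$ both second derivatives are uniformly continuous in $(a,\theta)$ near $(\bar\gamma,\bar\theta)$. Choose $\delta$ so that they vary by at most $c_1\eta$ on $\Gamma_\delta\times W$, and apply Hoeffding's inequality at $(\bar\gamma,\bar\theta)$. This gives (R1). It also gives (R3), because by Lemma \ref{lem:gp} each of the $O(\eta k)$ terms with $E_i>K$ lowers the eigenvalues of $-\nabla^2\ell_a$ by at most $4$.

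The terms of the trimmed score have bounded variance and are at most $k^{1/2-c}$ in size. Their mean is $O(m^2k^{-\kappa(1-\beta)})=o(k^{-1/2})$. By Bernstein's inequality, $|\nabla\ell_a(\theta_a)|\le k\varepsilon_k/2$ on a grid of mesh $1/k$, except with probability $O(ke^{-c\log^2k})$. By (R1), the map $a\mapsto\nabla\ell_a(\theta_a)$ is $O(k)$-Lipschitz. This proves (R2).
\end{proof}

For a regular family and $a\in\Gamma_\delta$, call $y\ge0$ \emph{admissible} if $\int_We^{\ell_a-\Lambda_\theta(y)}\ge e^{-3L_k}\int_We^{\ell_a}$. The next lemma says that weighting by $e^{-\Lambda_\theta(y)}$ does not move the posterior towards the singularities of the likelihood.

\begin{lemma}\label{lem:mode}
For a regular family and admissible $y$, the maximiser $\theta^*$ of $\ell_a(\theta)-\Lambda_\theta(y)$ over $W$ satisfies $\theta^*=\theta_a+o(1)$ and
\begin{equation}\label{eq:cone}
(z,1)\cdot(\theta^*-\theta_a)\ge|(z,1)|\,\big(c|\theta^*-\theta_a|-C\varepsilon_k\big)\qquad\text{whenever }z\ge z_a,\ 1+az\ge0.
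\end{equation}
It lies in $\cC_a$, at distance at least $k^{-1/2+c}$ from $\partial\cC_a$. The probability density on $W$ proportional to $e^{\ell_a-\Lambda_\theta(y)}$ is at most $Ck^2\exp(-ck|\theta-\theta^*|^2)$. In particular, it is negligible on $\partial\cC_a$ and outside $\cC_a$.
\end{lemma}

\begin{proof}
By (R2) and (R3), $\ell_a(\theta)\le\ell_a(\theta_a)+C\log^2k-ck|\theta-\theta_a|^2$ on $W$. So any $\theta$ at which the objective is at least $\ell_a(\theta_a)-o(k)$ satisfies $\theta=\theta_a+o(1)$ and $\Lambda_\theta(y)=o(k)$. Such a point exists, by admissibility and \eqref{eq:mono}. Its coordinatewise maximum with $\theta_a$ lies in $\cC_a$, and by (R1) and (R2) the objective there is again at least $\ell_a(\theta_a)-o(k)$.

Define $\theta^*$ for the moment as the maximiser over $\cC_a$. It follows that $\theta^*=\theta_a+o(1)$, so $\theta^*\notin\partial W$. The Lagrange condition is
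\[
-\nabla\ell_a(\theta^*)=(w,x/\sigma^*)+\mu(z_a,1),\qquad\mu\ge0,
\]
where $w$ and $x$ are evaluated at $\gamma^*$ and $t=\Lambda_{\theta^*}(y)$.

Let $\bar\nu=(1,\bar\gamma^-)$. For $z$ as in \eqref{eq:cone} we have $a^-\le1/z\le1/z_a\le a^-+1/m$, so $(z,1)=z(\bar\nu+O(\eta))$. If $t\ge1/\eta$, Lemma \ref{lem:calc}(b) gives $(w,x/\sigma^*)=w(\bar\nu+O(\eta))$. Otherwise this vector is $o(\sqrt k)$. By (R1) and (R2), the left-hand side of the Lagrange condition is $k(I+O(\eta))(\theta^*-\theta_a)+O(k\varepsilon_k)$. Therefore
\[
\theta^*-\theta_a=\mu'(I^{-1}\bar\nu+O(\eta))+O(\varepsilon_k)\qquad\text{for some }\mu'\ge0.
\]
Since $\bar\nu^\top I^{-1}\bar\nu>0$, this gives \eqref{eq:cone}.

By \eqref{eq:xi}, $\theta_a$ is at distance at least $\{2(1+m)k^{\beta\kappa}\}^{-1}$ from the line that bounds $\cC_a$, and $\beta\kappa<1/2$. By \eqref{eq:cone} with $z=z_a$, the distance of $\theta^*$ from this line is smaller by at most $C\varepsilon_k$. So $\theta^*$ is interior to $\cC_a$, and by concavity it is the maximiser over $W$. The density bound follows from \eqref{eq:mono} and (R3).
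\end{proof}

\subsection{The Jacobian of the tilted posterior}

Fix a regular family and a level $q=e^{-L}\in[e^{-L_k}/2,3/4]$. On $\cC_a$ define the probability densities
\[
p_a=\frac{e^{\ell_a}}{\int_{\cC_a}e^{\ell_a}},\qquad f_a(\theta)=\frac{p_a(\theta)e^{-\Lambda_\theta(y)}}q=:e^{-\psi(\theta)},
\]
where $y=y(a)>0$ is determined by $\int f_a=1$. Lemma \ref{lem:mode}, applied with $y=0$, shows that $y(a)$ is admissible. Let $M_a(\gamma)=\int f_a(\gamma,\sigma)\dd\sigma$, and let $\theta^*=(\gamma^*,\sigma^*)$ be the mode of $f_a$. The following result is the core of the proof.

\begin{proposition}\label{prop:jac}
For a regular family,
\[
\int_{\Gamma_\delta}M_a(\gamma_k)\dd a=\Phi_k(\gamma_k,L)+O(\sqrt\eta).
\]
For $r\ge k^{-1/2}$, the set $\{a\in\Gamma_\delta:|\gamma^*(a)-\gamma_k|\le r\}$ has Lebesgue measure $O(r)$.
\end{proposition}

\begin{proof}
We show that, as $a$ increases, $f_a$ is approximately carried along by a velocity field whose first component is $1/J_k$.

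Let $\widehat\theta$ be the mode of $p_a$ and let $t=\Lambda_{\theta^*}(y)$. The symbols $x,x',w,b,J$ without arguments denote values at $(\gamma^*,t)$, with $J=J_k$. We also write $x[\theta]=y/(\sigma+\gamma y)$ and $w[\theta]=-\partial_\gamma\Lambda_\theta(y)$. We use $\Delta$, $B$ and $\Omega$ from Lemma \ref{lem:radial} for the density $f_a$. At the mode $\nabla\ell_a(\theta^*)=-(w,x/\sigma^*)$. So (R1), Lemma \ref{lem:mode} and Lemma \ref{lem:calc}(b) give
\begin{equation}\label{eq:size}
w+x\asymp k|\theta^*-\widehat\theta|=o(k),\qquad x\lesssim1+w.
\end{equation}

Because $\gamma>-1/2$, the function $e^{-\Lambda_\theta(y)}$ is $C^1$ in $(\theta,y)$, also where it vanishes. The moving side of $\cC_a$ is never parallel to a side of $W$, and it has bounded speed because $|\partial_a(1/z_a)|\le1$. By the implicit function theorem $y(a)$ is $C^1$. All boundary terms that arise below, from differentiating in $a$ or integrating by parts, are negligible by Lemma \ref{lem:mode}.

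\medskip\noindent\emph{Step 1: a reference growth rate for $y$.}
Let $D=(\partial_a+\partial_\gamma)\log p_a$. By (R1), $\nabla D=O(\eta k)$. The integral $\int Dp_a$ consists of boundary terms, so it is negligible. Lemma \ref{lem:radial} gives $\int|\theta-\widehat\theta|p_a\lesssim k^{-1/2}$. With \eqref{eq:size} we get $D(\theta^*)=O(\eta(\sqrt k+w))$. Define $\lambda_0$ by
\begin{equation}\label{eq:lambda}
\lambda_0x=(\partial_a\log p_a)(\theta^*)=w+D(\theta^*)=w+O(\eta(\sqrt k+w)).
\end{equation}

\medskip\noindent\emph{Step 2: the velocity.}
Define $v\in\RR^2$ by
\begin{equation}\label{eq:vdef}
\nabla^2\psi(\theta^*)\,v=\partial_a\nabla\ell_a(\theta^*)+\lambda_0x\,(x,x'/\sigma^*).
\end{equation}
We claim that
\begin{equation}\label{eq:v}
|v-e_1|\lesssim J-1+\eta,\qquad v_1=1/J+O(\eta).
\end{equation}
If $t<1$, then $\nabla^2\Lambda_{\theta^*}(y)=O(1)$ and the last term of \eqref{eq:vdef} is $O(\sqrt k)$. So $v=e_1+O(\eta)$ and $J=1+o(1)$, as required.

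Let $t\ge1$ and $\nu=(1,x^2/(b\sigma^*))$. This vector is bounded, since $x^2/b\le x/w\le(\gamma^*)^-+2/t$. The identity $\gamma^*b+x^2=2w$ gives
\[
2x-\gamma^*x^2-\frac{x^4}b=2x\Big(1-\frac{wx}b\Big),\qquad x'-\frac{x^3}b=1-\frac{2wx}b.
\]
By Lemma \ref{lem:gp}, therefore, $\nabla^2\Lambda_{\theta^*}(y)=b\nu\nu^\top+O(x)$ and $(x,x'/\sigma^*)=x\nu+O(1)$. Using (R1), \eqref{eq:size} and \eqref{eq:lambda}, we can rewrite \eqref{eq:vdef} as
\[
(H+b\nu\nu^\top)(v-e_1)=(\lambda_0x^2-b)\nu+O(\eta k),
\]
with a symmetric matrix $H=kI+O(\eta k)$. As $x^2\lesssim wx\le b$, \eqref{eq:lambda} gives $\lambda_0x^2=wx+O(\eta(k+b))$. The Sherman--Morrison formula now yields
\[
v=e_1-\frac{(b-wx)\,I^{-1}\nu}{k+b\,\nu^\top I^{-1}\nu}+O(\eta).
\]
This proves the first part of \eqref{eq:v}. If $\bar\gamma\ne0$ or $t<1/\eta$, then $J=1+o(1)$ by Lemma \ref{lem:calc}(c),(d), and the second part follows. Otherwise $\nu=e_1+O(\eta)$ and $(I^{-1})_{11}=1$. Then $v_1=1-(b-wx)/(k+b)+O(\eta)=1/J+O(\eta)$.

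\medskip\noindent\emph{Step 3: the residual.}
Let $V(\theta)=(v_1,v_2\sigma/\sigma^*)$ and $u=\lambda_0-v_2/\sigma^*$, and put
\[
\Xi_1=(\partial_a+V\cdot\nabla)\log p_a,\qquad\Xi_2=v_1w[\theta]-u\,x[\theta].
\]
Then $\Xi_1+\Xi_2=\partial_a\log p_a-\lambda_0x[\theta]-V\cdot\nabla\psi$. By \eqref{eq:lambda} and \eqref{eq:vdef}, this function and its gradient vanish at $\theta^*$. We claim that, where $f_a>0$,
\begin{equation}\label{eq:key}
|\Xi_1+\Xi_2|\lesssim\sqrt{\eta k}\;\Omega.
\end{equation}
Write $\Rem g=g(\theta)-g(\theta^*)-\Delta\cdot\nabla g(\theta^*)$. It suffices to bound $\Rem\Xi_1$ and $\Rem\Xi_2$. On $\cC_a$ we have $V=v+O(\eta)$ and $\nabla\ell_a=O(\eta k)$, so (R1) gives
\begin{equation}\label{eq:Xi1}
\nabla\Xi_1=kI(e_1-v)+O(\eta k).
\end{equation}
Hence $|\Rem\Xi_1|\lesssim\eta k|\Delta|$, which is enough.

For $s\in[0,t]$ write $x(s)=x_{\gamma^*}(s)$ and
\[
\zeta(s)=\Delta_1x(s)+\Delta_2x'(s)/\sigma^*,\qquad r=1+\zeta,\qquad\omega=\zeta(1-r^{-2})=\zeta^2(1+r)/r^2.
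\]
Thus $r(s)=(\sigma+\gamma z)/(\sigma^*+\gamma^*z)>0$ at $z=\sigma^*g_{\gamma^*}(s)$, and $x[\theta]=x/r(t)$. A change of variable gives $\Delta\cdot\{\nabla\Lambda_\theta(y)-\nabla\Lambda_{\theta^*}(y)\}=\int_0^t\omega$. With (R1), this shows
\begin{equation}\label{eq:B}
B\ge ck|\Delta|^2+\int_0^t\omega.
\end{equation}
For the function $-\log h_\theta(y)=\Lambda_\theta(y)+\log(\sigma+\gamma y)$, the same expression equals $\int_0^t\omega-\zeta(t)^2/r(t)$. It is at least $-4|\Delta|^2$ by Lemma \ref{lem:gp}. So
\begin{equation}\label{eq:r}
\frac{\Rem x[\cdot]}x=\frac{\zeta(t)^2}{r(t)}=r(t)+\frac1{r(t)}-2\lesssim B.
\end{equation}

By \eqref{eq:lambda} we can write $u=u'+u''$ with $|u'|\lesssim1+w/x$ and $|u''|x\lesssim\eta\sqrt k$. When $x>\sqrt{\eta k}$ we can and do take $u''=0$. By \eqref{eq:r}, the term $u''x[\theta]$ has remainder $O(\eta\sqrt kB)$. For the other part, let $\varphi(s)=v_1x(s)-u'x'(s)$. Then
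\[
v_1w[\theta]-u'x[\theta]=\int_0^y\frac{v_1z-u'\sigma}{(\sigma+\gamma z)^2}\dd z=\int_0^t\frac\varphi{r^2}\dd s-\frac{u'x\,\zeta(0)}{r(0)r(t)}.
\]
Its remainder is
\[
\int_0^t\varphi\,\frac{\zeta^2(1+2r)}{r^2}\dd s-u'x\,\zeta(0)\Big(\frac1{r(0)r(t)}-1\Big).
\]
Since $r(0)=\sigma/\sigma^*\asymp1$, \eqref{eq:size} and \eqref{eq:r} bound the second term by $o(k)|\Delta|(1+B)\le o(\sqrt k)\Omega$. The first term is at most $2\int_0^t|\varphi|\omega$ in absolute value. It remains to show that $\int_0^t|\varphi|\omega\lesssim\sqrt{\eta k}\,B$. There are three cases.

\emph{(a) $\gamma^*>0$.} Here $x^2\le2w=o(k)$ and $|\varphi(s)|\lesssim1+x+tx'(s)$. By concavity, $tx'(s)\le2x$ for $s\ge t/2$. The function $\zeta$ is monotone, being affine in $x(s)$. As a function of $\zeta$, $\omega$ decreases on $(-1,0)$ and increases on $(0,\infty)$. So $\omega(s)\le\max\{\omega(0),\omega(s')\}$ whenever $s\le s'$. For $s\le t/2$, averaging over $s'\in[t/2,t]$ and using \eqref{eq:B} gives $\omega(s)\le\omega(0)+2B/t$. Since $tx\le2w$,
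\[
\int_0^{t/2}tx'(s)\omega(s)\dd s\le tx\,\omega(0)+2xB\lesssim w|\Delta|^2+xB.
\]
Altogether $\int_0^t|\varphi|\omega\lesssim(1+x)B=o(\sqrt k)B$.

\emph{(b) $\gamma^*\le0$ and $x\le\sqrt{\eta k}$.} Here $x'(s)\le1+|\gamma^*|x$, $w/x\le t\le x$ and $|\gamma^*|w\le x$. Hence $\sup|\varphi|\lesssim1+x\lesssim\sqrt{\eta k}$, and \eqref{eq:B} applies.

\emph{(c) $\gamma^*\le0$ and $x>\sqrt{\eta k}$.} Here $u'=u$ and $t\le\sqrt{2w}=o(\sqrt k)$. So $|\varphi(0)|=|u|\lesssim1+t=o(\sqrt k)$. Also $J-1\le t/x=o(1)$. By \eqref{eq:v} and \eqref{eq:Xi1}, $\nabla\Xi_2(\theta^*)=-\nabla\Xi_1(\theta^*)=O(\eta k)$. Lemma \ref{lem:gp} gives $\partial_\sigma\Xi_2(\theta^*)=-x\varphi(t)/\sigma^*$, so $|\varphi(t)|\lesssim\eta k/x\le\sqrt{\eta k}$. As $\varphi$ is monotone, $\sup|\varphi|\lesssim\sqrt{\eta k}$, and \eqref{eq:B} applies again.

This proves \eqref{eq:key}.

\medskip\noindent\emph{Step 4: the continuity equation.}
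Let $\lambda=y'(a)/y(a)$. Direct differentiation gives
\begin{equation}\label{eq:cont}
\partial_af_a+\operatorname{div}(Vf_a)=\Xi f_a,\qquad\Xi=\Xi_1+\Xi_2-(\lambda-\lambda_0)x[\theta]+v_2/\sigma^*.
\end{equation}
Integrating over $\cC_a$ shows that $\int\Xi f_a$ is negligible. By \eqref{eq:key} and Lemma \ref{lem:radial}, it follows that $|\lambda-\lambda_0|\int x[\theta]f_a\lesssim\sqrt{\eta k}$. Jensen's inequality and \eqref{eq:r} give $\int x[\theta]f_a\ge x/\int r(t)f_a\ge cx$. Also $x[\theta]\lesssim x(1+B)$ by \eqref{eq:r}. Hence
\begin{equation}\label{eq:Xi}
|\Xi|\lesssim\sqrt{\eta k}\;\Omega.
\end{equation}

Let $\mu(a)=\int\gamma f_a$. By \eqref{eq:cont}, \eqref{eq:Xi} and Lemma \ref{lem:radial}, up to negligible terms,
\[
\mu'(a)=v_1+\int(\gamma-\gamma^*)\Xi f_a=v_1+O(\sqrt\eta)\ge1/3.
\]
The last inequality uses \eqref{eq:v} and $J<2$. Lemma \ref{lem:radial} also gives $|\mu-\gamma^*|\lesssim k^{-1/2}$. This proves the second assertion of the proposition.

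Let $F(a)=\int_{\gamma\le\gamma_k}f_a$. One of the sets $\{\gamma\le\gamma_k\}$ and $\{\gamma>\gamma_k\}$ is contained in $\{|\Delta|\ge|\gamma^*-\gamma_k|\}$. Integrate \eqref{eq:cont} over that set and use \eqref{eq:Xi} and Lemma \ref{lem:radial}. Up to negligible terms, we obtain
\[
F'(a)=-v_1M_a(\gamma_k)+O\big(\sqrt{\eta k}\,e^{-ck(\mu(a)-\gamma_k)^2}\big).
\]
Since $\mu'\ge1/3$, for every interval $[a_1,a_2]\subset\Gamma_\delta$ we have
\begin{equation}\label{eq:flux}
\int_{a_1}^{a_2}v_1M_a(\gamma_k)\dd a=F(a_1)-F(a_2)+O(\sqrt\eta).
\end{equation}
Let $\Gamma'=\{a:|\mu(a)-\gamma_k|\le1/(\eta\sqrt k)\}$. This is an interval in the interior of $\Gamma_\delta$, because $\mu(a)=a+o(1)$. By Lemma \ref{lem:radial}, $F=1-O(\eta)$ to its left and $F=O(\eta)$ to its right. Applying \eqref{eq:flux} to the three intervals, and using $v_1\ge1/3$, we get
\begin{equation}\label{eq:three}
\int_{\Gamma'}v_1M_a(\gamma_k)\dd a=1+O(\sqrt\eta),\qquad\int_{\Gamma_\delta\setminus\Gamma'}M_a(\gamma_k)\dd a=O(\sqrt\eta).
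\end{equation}

\medskip\noindent\emph{Step 5: identification of the factor.}
By \eqref{eq:v} and \eqref{eq:three}, it remains to show that $J=\Phi_k(\gamma_k,L)+O(\eta)$ for $a\in\Gamma'$. If $\bar\gamma\ne0$, both $J$ and $\Phi_k(\gamma_k,L)$ tend to one by Lemma \ref{lem:calc}(d).

Let $\bar\gamma=0$. By \eqref{eq:mono}, both $f_a(\theta^*)$ and $p_a(\widehat\theta)$ lie in $[1,Ck^2]$. Hence
\[
L=t+\ell_a(\widehat\theta)-\ell_a(\theta^*)+O(\log k).
\]
By (R1), $\ell_a(\widehat\theta)-\ell_a(\theta^*)=(1+O(\eta))\,\xi^\top I^{-1}\xi/(2k)$, where $\xi=(w,x/\sigma^*)$. If $t\ge1/\eta$ then $\xi=w(e_1+O(\eta))$, and otherwise $|\xi|^2=o(k)$. Therefore
\[
L=(1+O(\eta))\{t+w^2/(2k)\}+O(\log k).
\]
On $\Gamma'$, Lemma \ref{lem:calc}(d) allows us to replace $\gamma^*$ by $\gamma_k$ in $x$, $w$ and $b$. So $J=\Phi_k(\gamma_k,L')+o(1)$ for some $L'=(1+O(\eta))L+O(\log k)$. If $L\ge\log^2k$, the derivative bound in Lemma \ref{lem:calc}(c) gives $\Phi_k(\gamma_k,L')=\Phi_k(\gamma_k,L)+O(\eta)$. Otherwise both factors are $1+o(1)$, by the bound $J_k-1\le(t^3/k)^{1/2}$.
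\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:endproof}

\emph{Step 1: localisation.} Let $\theta_k=(\gamma_k,1)$ and $U=\Gamma_\delta\times\{\sigma':|1/\sigma'-1|\le\delta/4\}$. For $\theta'=(a,\sigma')\in U$ let $W(\sigma')=\{(\gamma,\sigma\sigma'):(\gamma,\sigma)\in W\}$. These sets all contain $U$ and lie in a common compact subset of $\Theta$. Let $S^{\sigma'}$ and $Q^{\sigma'}$ be the predictive survival and quantile functions under the uniform prior on $W(\sigma')$. Define
\[
T(q)=\EE_{\theta_k}\int_U\frac{\lik(\theta')}{\int_{W(\sigma')}\lik}\exp\big\{-\Lambda_{\theta_k}(Q^{\sigma'}(q))\big\}\dd\theta'.
\]
The weights $\lik(\theta')/\int_{W(\sigma')}\lik$ integrate over $U$ to at most one.

By Lemma \ref{lem:conc}, there is $c_\eta>0$ such that the following holds outside an event of probability $e^{-c_\eta k}$. The weights integrate to at least $1-e^{-c_\eta k}$, and all the posteriors involved give $U^\complement$ mass at most $e^{-c_\eta k}$. The prior density varies by a factor $1+O(\eta)$ on $U$. Hence $S_k(y)=(1+O(\eta))S^{\sigma'}(y)+O(e^{-c_\eta k})$ for all $y$ and $\sigma'$. As $e^{-c_\eta k}=o(q)$, we conclude that
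\[
T((1-C\eta)q)-o(q)\le qR_k(\gamma_k,q)\le T((1+C\eta)q)+o(q).
\]
By Lemma \ref{lem:calc}(c), multiplying $q$ by $1+O(\eta)$ changes $\Phi_k$ by $O(\eta)$. It therefore suffices to show that $T(q)/q=\Phi_k(\gamma_k,\log(1/q))+O(\sqrt\eta)$ for $q\in[2e^{-L_k}/3,2/3]$.

\medskip\noindent\emph{Step 2: change of measure.} Written as an integral over the data, $T(q)$ contains the product $\lik(\theta_k)\lik(\theta')$. We may therefore regard the data as drawn under $\theta'$, that is, $Z_i=\sigma'g_a(E_i)$.

For the sample $(g_a(E_i))_{i\le k}$, let $f^W_a$ be the probability density on $W$ proportional to $\lik(\theta)\exp\{-\Lambda_\theta(Q^1(q))\}$. Its normalising constant is $q\int_W\lik$. Fubini's theorem and scale equivariance give
\[
\frac{T(q)}q=\EE\int_Uf^W_a(\gamma_k,1/\sigma')\frac{\dd\sigma'}{\sigma'}\dd a=(1+O(\eta))\,\EE\int_{\Gamma_\delta}G_a\dd a,
\]
where
\[
G_a=\int_{|\sigma-1|\le\delta/4}f_a^W(\gamma_k,\sigma)\dd\sigma.
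\]
The expectation now refers to $E_1,\dots,E_k$ and involves no rare event.

\medskip\noindent\emph{Step 3: regular samples.} Suppose that $N=0$ and the family is regular. By Lemma \ref{lem:regular}, this has probability tending to one. Let $f_a^\pm$ be the densities of Proposition \ref{prop:jac} at the levels $(1\pm\eta)q$. By Lemma \ref{lem:mode}, $Q^1(q)$ lies between the two corresponding values of $y(a)$. So $(1-2\eta)f_a^-\le f_a^W\le(1+2\eta)f_a^+$ on $\cC_a$. All three densities are negligible outside $\cC_a\cap\{|\sigma-1|\le\delta/4\}$. Proposition \ref{prop:jac} gives
\[
\int_{\Gamma_\delta}G_a\dd a=\Phi_k(\gamma_k,\log(1/q))+O(\sqrt\eta).
\]

\medskip\noindent\emph{Step 4: the remaining samples contribute $o(1)$.} By \eqref{eq:mono}, $G_a\le Ck$ for every sample. Events of probability $O(k^{-2})$ can thus be ignored. If $\bar\gamma>-1/10$, then $\kappa=3$ and Lemma \ref{lem:regular} finishes the proof.

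Let $\bar\gamma\le-1/10$. We first improve the bound to $G_a\le C\sqrt k$. Dividing $\theta$ by a positive number multiplies the hazard function by that number. Hence, for $\theta=(\gamma_k,\sigma)$ with $|\sigma-1|\le\delta/4$ and $0\le s\le k^{-1/2}$,
\[
f_a^W\Big(\frac\theta{1+s}\Big)f_a^W\Big(\frac\theta{1-s}\Big)=(1-s^2)^kf_a^W(\theta)^2.
\]
The sum of the two factors on the left is therefore at least $cf_a^W(\theta)$. Integrate over $(\sigma,s)$. The maps $(\sigma,s)\mapsto\theta/(1\pm s)$ are injective, with Jacobians bounded below. This gives $k^{-1/2}G_a\le C$.

It remains to treat the event that $1\le N\le N_0$ and the trimmed family is regular. Its probability is at most $k^{1-\kappa}$. So it is enough to show that $\int G_a\dd a=O(\log k)$ on this event.

Let $\lik^\circ$ be the likelihood of the trimmed sample. Each removed factor $h_\theta(z)$ is at most $2$ on $W$, and it is at least $k^{-C}$ if $\sigma+\gamma z\ge1/k$. We claim that, for every $y$ that is admissible for the trimmed family,
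\begin{equation}\label{eq:trim}
\int_W\lik e^{-\Lambda_\theta(y)}\ge e^{-C\log^2k}\int_W\lik^\circ e^{-\Lambda_\theta(y)}.
\end{equation}
Let $\theta^*$ be the mode of $\lik^\circ e^{-\Lambda_\theta(y)}$. The removed observations satisfy $z_a\le z\le1/|a|$. If $|\theta^*-\theta_a|\ge C_1\varepsilon_k$ with $C_1$ large, then \eqref{eq:cone} gives $\sigma^*+\gamma^*z\ge1/k$ for all of them. Otherwise the same inequality holds after raising $\sigma^*$ by $C\varepsilon_k$. This does not increase $\Lambda_\theta(y)$, and by (R1) and (R2) it lowers $\log\lik^\circ$ by at most $C\log^2k$. In both cases, \eqref{eq:mono} at the resulting point gives \eqref{eq:trim}.

Put $q'=qe^{C_2\log^2k}$ with $C_2$ large. If $q'\le1/2$, let $y^\circ$ be the value $y(a)$ of Proposition \ref{prop:jac} for the trimmed family at level $q'$. Otherwise let $y^\circ=0$. By \eqref{eq:trim} and $\lik\le2^{N_0}\lik^\circ$, we have $Q^1(q)\ge y^\circ$. Using \eqref{eq:trim} with $y=0$, and then Lemma \ref{lem:mode}, we get
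\[
f_a^W(\theta)\le e^{C\log^2k}\,\frac{\lik^\circ(\theta)e^{-\Lambda_\theta(y^\circ)}}{q\int_W\lik^\circ}\le\exp\big(C'\log^2k-ck|\theta-\theta^*|^2\big),
\]
where $\theta^*$ is now the mode for $y^\circ$. So $G_a\le1/k$ unless $|\gamma^*(a)-\gamma_k|\le C\varepsilon_k$. The set of such $a$ has measure $O(\varepsilon_k)$. For $q'\le1/2$ this is Proposition \ref{prop:jac}. For $y^\circ=0$ it follows from $|\theta^*-\theta_a|\lesssim\varepsilon_k$, which is a consequence of (R2) and (R3). Hence $\int G_a\dd a\lesssim\sqrt k\,\varepsilon_k=\log k$, as required.

Letting $\eta\downarrow0$ completes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:pot} and \ref{thm:cond}}

We use the familiar comparison of rare events by H\"older's inequality.

\begin{lemma}\label{lem:transfer}
Let $P$ and $P_0$ be products of $k+1$ probability measures. Suppose that corresponding factors have density ratios in $[e^{-\epsilon},e^\epsilon]$. If $L\ge1$ and $kL\epsilon^2\to0$, then $P(\mathcal E)/P_0(\mathcal E)\to1$ uniformly over events with $P_0(\mathcal E)\ge e^{-L}/2$.
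\end{lemma}

\begin{proof}
Each logarithmic density ratio has nonpositive mean under $P_0$. So Hoeffding's lemma gives $\EE_0(\mathrm dP/\mathrm dP_0)^r\le\exp\{(k+1)r^2\epsilon^2/2\}$. By H\"older's inequality, for $r>1$,
\[
P(\mathcal E)\le P_0(\mathcal E)^{1-1/r}\exp\{(k+1)r\epsilon^2/2\}.
\]
The same holds with $P$ and $P_0$ exchanged. Choose $r$ such that $L/r\to0$ and $kr\epsilon^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pot}]
Put $q=np/k$ and $\Upsilon=\bar F_0(Y_{n-k,n})$. The variable $\Upsilon$ has the Beta$(k+1,n-k)$ distribution. So $\EE\Upsilon\sim k/n$, and a binomial tail bound gives
\begin{equation}\label{eq:beta}
\EE[\Upsilon;\Upsilon>2k/n]\le C(k/n)e^{-ck}=o(p).
\end{equation}
Given $Y_{n-k,n}=u$, the excesses are distributed as the order statistics of $k$ independent variables with density $f_0(u+\cdot)/\bar F_0(u)$. The conditional exceedance probability is $\Upsilon\,\PP\{Z^\star>Q_k(q)\mid u\}$, where $Z^\star$ is a further independent variable with this density. On $\{\Upsilon\le2k/n\}$, Lemma \ref{lem:transfer} applies with $\epsilon=A(n/(2k))$. Together with Theorem \ref{thm:main}, it shows that the conditional probability is $\Upsilon q\{\Phi_k(\gamma_0,\log(1/q))+o(1)\}$, uniformly. Take expectations and use \eqref{eq:beta}. The last two assertions follow from Proposition \ref{prop:Phi}, passing to subsequences.
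\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Keep $q$ and $\Upsilon$ as above, and let $\bar F_{\bx}$ be the conditional tail. By Condition \ref{cond:prop}, $\bar F_{\bx}\le C\bar F_0$. So by \eqref{eq:beta} we may work on $\{\Upsilon\le2k/n\}$.

Condition on the threshold $u$, on the indices of the $k$ peaks and on all covariates. Then $\bar c_n$ is fixed, and the excesses are independent with densities $f_{\bX_i}(u+\cdot)/\bar F_{\bX_i}(u)$. These densities, and that of a future excess at $\bx$, are within a factor $e^{\pm\epsilon}$ of $h_{(\gamma_0,s(u))}$, where $\epsilon=(A+2A_1)(n/(2k))$. Also $\bar F_{\bx}(u)=c_0(\bx)\Upsilon(1+o(1))$.

Let $\mathcal R$ be the conditional exceedance probability divided by $p$. If $\bar c_n/c_0(\bx)\in[1/2,2]$, then Theorem \ref{thm:main}, Lemma \ref{lem:transfer} and Lemma \ref{lem:calc}(c) give
\[
\mathcal R=\frac{n\Upsilon}k\,\frac{c_0(\bx)}{\bar c_n}\,\{\Phi_k(\gamma_0,L)+o(1)\}.
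\]
In all cases $\mathcal R\le C(1+1/\bar c_n)$. For large $\bar c_n$ this follows from monotonicity in the level, and for $q/\bar c_n>1/2$ it is trivial. Since $n\Upsilon/k\to1$ in probability, it suffices to show that $1/\bar c_n$ tends to $1/c_0(\bx)$ in probability and is bounded in $L^2$ on $\{\Upsilon\le2k/n\}$.

The ratio $\widehat p_n/\cP(B_n)$ tends to one in $L^4$. Given $u$, the count $N_n$ is binomial with mean $kc_0(\bx)\cP(B_n)(1+o(1))$. So $k\cP(B_n)/\{\tau(B_n)+N_n\}$ tends to $1/c_0(\bx)$ in probability. This ratio is always $O(k)$, and it exceeds $2/c_0(\bx)$ with probability at most $e^{-ck\cP(B_n)}=o(k^{-4})$. It is therefore bounded in $L^4$, and the claim follows.
\end{proof}

\subsection{Proofs of the sharpness results}

\begin{proof}[Proof of Proposition \ref{prop:plugin}]
With probability bounded away from zero, $\widehat\gamma\le\gamma_0-k^{-1/2}$ and $\widehat\sigma\le1$. The plug-in forecast is then at most $y=g_{\gamma_0-k^{-1/2}}(L)$. Let $t=\Lambda_{\theta_0}(y)$. Convexity of $\Lambda_\theta(y)$ gives $L\ge t+k^{-1/2}w_{\gamma_0}(t)$. If $L-t$ were bounded along a subsequence, Lemma \ref{lem:calc}(b) would give $w_{\gamma_0}(t)\asymp w_{\gamma_0}(L)\gg\sqrt k$, a contradiction. So $e^{-t}/q\to\infty$.
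\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimal}]
Take the neighbourhood $U$ small enough to have finite prior mass, and integrate the hypothesis over $U$. By \eqref{eq:mono}, the marginal density of the data is at least $ck^{-2}\lik(\theta_0)$. With Lemma \ref{lem:conc} we get
\[
Cq\ge ck^{-2}\,\EE_{\theta_0}\int_Ue^{-\Lambda_\theta(T)}\,\Pi_k(\mathrm d\theta)\ge ck^{-2}\{\EE_{\theta_0}S_k(T)-e^{-ck}\}.
\]
Hence $\EE_{\theta_0}S_k(T)=O(k^2q)$. By Markov's inequality, $S_k(T)\le k^3q$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:range}]
Draw $a$ from $\pi$ and a sample from $h_{(a,1)}$, and put $y=Q_k(q)$. Then draw $(\widetilde\gamma,\widetilde\sigma)$ from $q^{-1}e^{-\Lambda_\theta(y)}\Pi_k(\mathrm d\theta)$, whose density we denote by $\widetilde f$. The change of measure in Step 2 of Section \ref{sec:endproof}, now applied with the full posterior as weight, gives
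\[
R_k(\gamma,q)\pi(\gamma)=\iint\EE_{(a,\sigma')}\big[\widetilde f(\gamma,1)\big]\frac{\pi(a)}{\sigma'}\dd\sigma'\dd a=\int\EE_{(a,1)}\Big[\int\widetilde f(\gamma,\sigma)\dd\sigma\Big]\pi(a)\dd a.
\]
So $R_k(\cdot,q)\pi$ is the density of $\widetilde\gamma$.

Fix a small $\epsilon>0$ and $a>\gamma_1-\epsilon$. Put $\gamma_2=\gamma_1+\epsilon$ and $a'=\max(a,\gamma_2)$. The following statements hold with $\PP_{(a,1)}$-probability tending to one. By Lemma \ref{lem:conc}, Markov's inequality and \eqref{eq:mono}, the normalising constant of the posterior is $e^{o(k)}\lik(a,1)$. The Kullback--Leibler divergence between $h_{(a,1)}$ and $h_{(a',1)}$ is at most $C\epsilon^2$, where $C$ depends only on $\gamma_1$. So the law of large numbers and \eqref{eq:mono} give $\Pi_k(\gamma\ge\gamma_2,\sigma\ge1)\ge e^{-2C\epsilon^2k}$. Hence
\[
q\ge e^{-2C\epsilon^2k}(1+\gamma_2y)^{-1/\gamma_2}.
\]
If $\epsilon$ is small in terms of $c$ and $\gamma_1$, this implies $\log y\ge(\gamma_1+\epsilon/2)L$.

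Since $\lik(\theta)\le\sigma^{-k}$ and $\log\lik(a,1)=O(k)$, we have $\Pi_k(\sigma>\sigma_1)=o(q)$ for a large constant $\sigma_1$. On $\{\gamma\le\gamma_1,\sigma\le\sigma_1\}$ we have $e^{-\Lambda_\theta(y)}\le(\gamma_1y/\sigma_1)^{-1/\gamma_1}=o(q)$. Therefore $\PP(\widetilde\gamma>\gamma_1\mid a)\to1$, and
\[
\liminf_{k\to\infty}\int_{\gamma_1}^\infty R_k(\gamma,q)\pi(\gamma)\dd\gamma\ge\int_{\gamma_1-\epsilon}^\infty\pi>\int_{\gamma_1}^\infty\pi.
\]
If $R_k\to1$ held $\pi$-almost everywhere, Scheff\'e's lemma would give $R_k\pi\to\pi$ in $L^1$. This contradicts the last display.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Balkema and de Haan(1974)]{balkema} Balkema, A. A. and L. de Haan (1974). Residual life time at great age. \emph{Ann. Probab.} 2, 792--804.
\bibitem[Bickel and Ghosh(1990)]{bickel} Bickel, P. J. and J. K. Ghosh (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Ann. Statist.} 18, 1070--1090.
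\bibitem[Datta et al.(2000)]{datta} Datta, G. S., R. Mukerjee, M. Ghosh and T. J. Sweeting (2000). Bayesian prediction with approximate frequentist validity. \emph{Ann. Statist.} 28, 1414--1426.
\bibitem[de Haan and Ferreira(2006)]{dehaan} de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\bibitem[Dombry et al.(2023)]{dpr} Dombry, C., S. A. Padoan and S. Rizzelli (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.
\bibitem[Einmahl et al.(2016)]{einmahl} Einmahl, J. H. J., L. de Haan and C. Zhou (2016). Statistics of heteroscedastic extremes. \emph{J. R. Stat. Soc. B} 78, 31--51.
\bibitem[Falk et al.(2011)]{falk} Falk, M., J. H\"usler and R.-D. Reiss (2011). \emph{Laws of Small Numbers: Extremes and Rare Events}, 3rd ed. Birkh\"auser.
\bibitem[Hall et al.(2002)]{hall} Hall, P., L. Peng and N. Tajvidi (2002). Effect of extrapolation on coverage accuracy of prediction intervals computed from Pareto-type data. \emph{Ann. Statist.} 30, 875--895.
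\bibitem[Jewson et al.(2025)]{jewson} Jewson, S., T. Sweeting and L. Jewson (2025). Reducing reliability bias in assessments of extreme weather risk using calibrating priors. \emph{Adv. Stat. Climatol. Meteorol. Oceanogr.} 11, 1--22.
\bibitem[Johnston(2025)]{johnston} Johnston, D. E. (2025). Bayesian estimation of extreme quantiles and the exceedance distribution for Paretian tails. arXiv:2505.04501.
\bibitem[McRobie(2013)]{mcrobie} McRobie, A. (2013). Probability-matching predictors for extreme extremes. arXiv:1307.7682.
\bibitem[Padoan and Rizzelli(2025)]{padoan} Padoan, S. A. and S. Rizzelli (2025). Statistical prediction of peaks over a threshold. arXiv:2504.04602.
\bibitem[Pasche et al.(2025)]{pasche} Pasche, O. C., H. Lam and S. Engelke (2025). Extreme conformal prediction: reliable intervals for high-impact events. arXiv:2505.08578.
\bibitem[Pickands(1975)]{pickands} Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.
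\bibitem[Schwartz(1965)]{schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\bibitem[Severini et al.(2002)]{severini} Severini, T. A., R. Mukerjee and M. Ghosh (2002). On an exact probability matching property of right-invariant priors. \emph{Biometrika} 89, 952--957.
\bibitem[Smith(1987)]{smith87} Smith, R. L. (1987). Estimating tails of probability distributions. \emph{Ann. Statist.} 15, 1174--1207.
\bibitem[Smith(1999)]{smith99} Smith, R. L. (1999). Bayesian and frequentist approaches to parametric predictive inference. In \emph{Bayesian Statistics 6}, 589--612. Oxford University Press.
\bibitem[Sweeting(2008)]{sweeting} Sweeting, T. J. (2008). On predictive probability matching priors. arXiv:0805.3073.
\end{thebibliography}

\end{document}
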